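# Acceleration by Sketching: Square-Root Convergence Rates for Restarted Arnoldi with Symmetric Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that randomized sketching can improve the order of the asymptotic convergence rate of the restarted Arnoldi method. We assume exact arithmetic, a real symmetric positive definite matrix $A$, and a real starting vector. Each cycle is sketched with probability $p$, using a new real Gaussian matrix with $s$ rows.

For every restart length $m$ and every $s\ge m$, we shift a fixed spectrum so that its smallest eigenvalue $\tau$ tends to zero. The rate is $O(\tau)$ without sketching. For $0<p\le c/\log(1/\tau)$ it is almost surely of order $\sqrt\tau$, up to a logarithmic factor, with constants depending on $m$, $s$, and the unshifted spectrum.

For $m=1$ we obtain the Chebyshev rate $\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$, where $\kappa$ is the condition number, in two limits. In the first, $p=1$ and $s\to\infty$, with an error bound that depends on the gaps at the ends of the spectrum. In the second, $s=1$ and $p\to0$, uniformly in $A$. The results concern linear systems. The lower bounds extend to fixed quadrature approximations of Stieltjes functions.

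## 1. Introduction

This paper studies restarted Krylov approximations of $f(A)b$, including the case $f(z)=1/z$.

*Restarting* [2, 3] limits the storage of the Arnoldi method to about $m$ basis vectors, but it slows convergence. Let $A$ be positive definite with condition number $\kappa$. The Chebyshev bound for the unrestarted method decays at a rate of order $\kappa^{-1/2}$, whereas the bound for fixed $m$ decays at a rate of order $\kappa^{-1}$ [4]. The cause is that the Ritz values settle into two alternating sets. This goes back to Akaike [5] and Forsythe [6]; see [7] for matrix functions and [8] for the recent resolution of Forsythe's conjecture.

*Randomized sketching* [9, 10] reduces the cost of orthogonalization. Güttel, Liu, and Nyman [1] combine it with quadrature-based restarting. Their analysis of the harmonic variant multiplies the unsketched contraction factor by $\sqrt{(1+\varepsilon)/(1-\varepsilon)}$, where $\varepsilon$ is the embedding distortion. No analysis based only on the embedding property can show a gain, because the identity matrix is an embedding. Nevertheless, Guidotti et al. [11] report experiments in which sketching makes the restarted method converge faster.

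We show that sketching can change the order of the rate. Our setting is exact arithmetic, real symmetric positive definite $A$, and real $b$. Each cycle is sketched with probability $p$ by a new real Gaussian matrix with $s$ rows. All rates are almost sure and asymptotic in the number of cycles.

- **Every restart length (Theorem 4.4).** Fix $s\ge m$ and the differences between the eigenvalues, and let the smallest eigenvalue $\tau$ tend to zero. For $p=0$ the rate is $O(\tau)$. For every $0<p\le c/\log(1/\tau)$ it lies between $c\sqrt\tau/\log(1/\tau)$ and $C\sqrt\tau$. The constants depend on the fixed data.
- **Restart length one (Theorem 5.3).** If all cycles are sketched, the rate tends to the Chebyshev rate as $s\to\infty$, for every $A$. If $s=1$ and $p\to0$, it does so uniformly in $A$.

In both limits of the second result, each cycle tends to an unsketched cycle. The rate is thus discontinuous at the classical method.

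The closest earlier rate results that we know concern gradient methods, which correspond to $m=1$. Nodes with the arcsine distribution give the Chebyshev rate [12, 13, 14]. In those methods the distribution is prescribed, and the spectral interval is supplied or estimated [12, 15]. Here it emerges from the sketching errors, with no spectral estimates. Faster convergence after breaking the alternation has also been observed with random relaxation [16] and weighted inner products [17].

Section 2 describes the method and its two kinds of cycles. Section 3 expresses the rate through invariant measures. Sections 4 and 5 prove the two main results, and Section 6 concludes.

Our notation is as follows. The norm $\|\cdot\|$ is Euclidean, $\mathcal P_m$ denotes the real polynomials of degree at most $m$, and $\mathcal K_m(v)=\{q(A)v:q\in\mathcal P_{m-1}\}$. Let $0<\lambda_1<\dots<\lambda_n$ be the distinct eigenvalues of $A\in\mathbb R^{N\times N}$ whose eigenspaces are not orthogonal to $b$, and put $\kappa=\lambda_n/\lambda_1$. We assume $n\ge m+1$, since otherwise one cycle suffices. Using the normalized projections of $b$ as a basis, we work in $\mathbb R^n$ with $A=\operatorname{diag}(\lambda_i)$. The letters $c,C$ denote positive constants that may change from line to line.

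## 2. The restarted Arnoldi method and its sketched variant

This section writes each cycle as a polynomial applied to the restart vector and collects the properties of that polynomial.

### 2.1. The method

A cycle starts from a unit vector $v$ and computes an Arnoldi-like decomposition
$$AB_m=B_mH_m+b_{m+1}h_{m+1,m}e_m^\top$$
of $\mathcal K_{m+1}(v)$. We call the cycle *Euclidean* if $b_{m+1}\perp B_m$, and *sketched* if $Sb_{m+1}\perp SB_m$. Either condition can be imposed by a rank-1 update [1, 18].

> **Algorithm 2.1 (Restarted Arnoldi with sketching probability $p$).**
> Set $v^{[0]}=b/\|b\|$. For $k=0,1,\dots$:
> 1. With probability $p$, draw a standard Gaussian $S\in\mathbb R^{s\times N}$, $s\ge m$, and perform a sketched cycle from $v^{[k]}$. Otherwise perform a Euclidean cycle.
> 2. Update the approximation of $f(A)b$ as in [1, Section 3].
> 3. Set $v^{[k+1]}=b_{m+1}/\|b_{m+1}\|$.

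All random choices are independent. For $p=0$ this is the classical method. For $p=1$ it is the restarted sketched Arnoldi method of [1], with the sketch redrawn in each cycle.

Let $\phi_k$ be the characteristic polynomial of $H_m$ in cycle $k$, and let $\Phi_k=\phi_0\cdots\phi_{k-1}$. We choose signs so that $v^{[k+1]}=\phi_k(A)v^{[k]}/\|\phi_k(A)v^{[k]}\|$. For $f(z)=\int_\Gamma g(t)(t-z)^{-1}\,dt$, the approximation $f_k$ after $k$ cycles satisfies [1, 3]
$$f(A)b-f_k=\int_\Gamma g(t)(tI-A)^{-1}r_k(t)\,dt,\qquad r_k(t)=\frac{\Phi_k(A)b}{\Phi_k(t)}.\tag{2.1}$$
The same holds for finite sums in place of integrals. The vector $r_k(t)$ is the residual of the shifted system $(tI-A)x=b$. We define the rates
$$\underline\gamma(t)=\liminf_{k\to\infty}\Bigl(-\tfrac1k\log\|r_k(t)\|\Bigr),\qquad \overline\gamma(t)=\limsup_{k\to\infty}\Bigl(-\tfrac1k\log\|r_k(t)\|\Bigr).$$

The restart vectors do not change when $A$ is shifted. In Sections 2–4, constants depend only on $m$, $s$, and the differences $\lambda_i-\lambda_1$, unless indicated otherwise.

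### 2.2. Euclidean cycles

For a unit vector $v$, let $\rho(v)$ be the minimum of $\|q(A)v\|$ over monic $q$ of degree $m$. Let $\mathcal X=\{v:\|v\|=1,\ \rho(v)>0\}$. For $v\in\mathcal X$, the minimizer $\pi_v$ has the Ritz values $\theta_1<\dots<\theta_m$ as its zeros. A Euclidean cycle maps $v$ to
$$Tv=\pi_v(A)v/\rho(v).$$
Let $P_0,\dots,P_m$ be the orthonormal Lanczos polynomials of $v$, so that $P_m=\pi_v/\rho(v)$. All these objects are smooth on $\mathcal X$. Part (a) below is classical [6].

**Lemma 2.1 (Properties of a Euclidean cycle).** *Let $v\in\mathcal X$.*

*(a) Every monic $q$ of degree $m$ satisfies $\langle Tv,q(A)v\rangle=\rho(v)$. Moreover,*
$$\rho(Tv)\ge\rho(v),\qquad \|T^2v-v\|^2=2\bigl(1-\rho(v)/\rho(Tv)\bigr).\tag{2.2}$$

*(b) If $I$ is a set of $m+1$ indices, then $\rho(v)\ge c\min_{i\in I}|v_i|$.*

*(c) All Ritz values lie in $[\lambda_1+c\rho(v)^2,\ \lambda_n-c\rho(v)^2]$. Also, $|P_j|\le C/\rho(v)$ on $[\lambda_1,\lambda_n]$.*

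*Proof.* The first identity follows from $Tv\perp\mathcal K_m(v)$. By symmetry of $A$, it reads $\langle q(A)Tv,v\rangle=\rho(v)$. This gives $\rho(Tv)\ge\rho(v)$, and the choice $q=\pi_{Tv}$ completes (2.2).

For (b), the divided difference of $\pi_v$ on $\{\lambda_i\}_{i\in I}$ equals one. Hence $|\pi_v(\lambda_i)|\ge c$ for some $i\in I$.

For (c), the unit Ritz vector $w$ for $\theta$ is proportional to $q(A)v$, where $q(z)=\pi_v(z)/(z-\theta)$ and $\|q(A)\|\le C$. Therefore
$$c\rho(v)^2\le\|(A-\theta I)w\|^2\le(\theta-\lambda_1)(\lambda_n-\theta).$$
Finally, the monic multiple $q$ of $P_j$ has its zeros in $[\lambda_1,\lambda_n]$ and satisfies $\rho(v)\le(\lambda_n-\lambda_1)^{m-j}\|q(A)v\|$. ∎

For $p=0$, all Ritz values therefore exceed $\lambda_1+c\rho(v^{[0]})^2$. The first coordinate of $r_k(0)$ then shows that
$$\overline\gamma(0)\le C\lambda_1/\rho(v^{[0]})^2\qquad(p=0).\tag{2.3}$$

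### 2.3. Sketched cycles

Let $Q=[P_0(A)v,\dots,P_{m-1}(A)v]$. A sketched cycle produces the restart vector and polynomial
$$u=\frac{Tv-Q\xi}{\sqrt{1+\|\xi\|^2}},\qquad \phi=\rho(v)\Bigl(P_m-\sum_{j=1}^{m}\xi_jP_{j-1}\Bigr),\qquad \xi=(SQ)^\dagger STv.\tag{2.4}$$
The effect of this perturbation on the Ritz values of one Arnoldi run is studied in [19]. The distribution in part (a) below is the familiar one from Gaussian regression.

**Lemma 2.2 (Properties of a sketched cycle).** *Let $v\in\mathcal X$.*

*(a) The density of $\xi$ is proportional to $(1+\|\xi\|^2)^{-(s+1)/2}$. Equivalently, $u$ has density proportional to $\langle u,Tv\rangle^{s-m}$ on a hemisphere of $\mathcal K_{m+1}(v)$.*

*(b) $\mathbb P(\rho(u)\le\epsilon)\le C\epsilon$ for all $\epsilon>0$.*

*(c) If $t<t'\le\min\{\lambda_i:v_i\ne0\}$, then*
$$0<\mathbb E\log|\phi(t)/\phi(t')|\le C\log|\pi_v(t)/\pi_v(t')|.$$
*The mirror image holds at the upper end of the spectrum.*

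*Proof.* (a) The matrix $[SQ,\ STv]$ is standard Gaussian. Conditioning on $W=SQ$ shows that the density of $\xi$ is proportional to $\mathbb E[\det(W^\top W)^{1/2}e^{-\|W\xi\|^2/2}]$. By rotation invariance we may take $\xi=\|\xi\|e_1$. Rescaling the first column of $W$ gives the stated density.

(b) The rows of $[Q,\ Tv]$ have norms at most one, and their squared norms sum to $m+1$. Thus at least $m+1$ rows have norm at least $n^{-1/2}$. For these rows, $\mathbb P(|u_i|\le\epsilon)\le C\epsilon$, because the density in (a) is bounded. Now apply Lemma 2.1(b).

(c) Put $K(t)=(\sum_{j<m}P_j(t)^2)^{1/2}$ and $\psi(x)=\mathbb E\log|x+\xi_1|$. Rotation invariance gives
$$\mathbb E\log|\phi(t)|=\log\rho(v)+\log K(t)+\psi\bigl(|P_m(t)|/K(t)\bigr).\tag{2.5}$$
The density $w$ of $\xi_1$ is a scaled Student density. Hence, for $x>0$,
$$0<\psi'(x)=\int_0^\infty\frac{w(x-y)-w(x+y)}{y}\,dy\le\frac Cx.$$
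As $t$ moves left from $t'$, $K(t)$ is nondecreasing. By interlacing, each $|P_m(t)/P_j(t)|$ with $j<m$ is strictly increasing, and so is $|P_m(t)|/K(t)$. Both inequalities now follow from (2.5). ∎

## 3. Convergence rates from invariant measures

From now on $p>0$. The restart vectors form a Markov chain on $\mathcal X$, whose transition operator preserves bounded continuous functions. This section reduces the rates to averages over its invariant probability measures. The argument follows the use of invasion rates in stochastic persistence theory [20].

Let $\Pi$ be invariant, and let $\Pi^+$ be the law of a sketched successor of $v\sim\Pi$. Write $\Pi T$ for the image of $\Pi$ under $T$. Then $\Pi=(1-p)\Pi T+p\Pi^+$, and hence
$$\Pi=\sum_{k\ge0}p(1-p)^k\,\Pi^+T^k,\qquad \Pi(\rho\le\epsilon)\le C\epsilon.\tag{3.1}$$
The inequality follows from (2.2) and Lemma 2.2(b), and it is uniform in $p$.

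With $\phi$ the polynomial of one random cycle from $v$, define
$$G(v,t)=\mathbb E\log\frac{|\phi(t)|}{\|\phi(A)v\|},\qquad \gamma_\Pi(t)=\int G(v,t)\,d\Pi(v).$$
For fixed real $t\notin(\lambda_1,\lambda_n)$, the function $G(\cdot,t)$ is continuous. By Lemma 2.1(c) and (2.4), the logarithm in its definition has $L^2$ norm at most $C_t(1+|\log\rho(v)|)$.

A cycle cannot enlarge the support of a vector, so under $\Pi$ the support is almost surely preserved. Thus $\Pi$ is a finite mixture of invariant measures $\Pi_J$, each carried by the vectors with one support $J$. We call $\Pi$ *admissible* if every such $J$ contains $1$ and $n$.

**Proposition 3.1 (Representation of the rate).**

*(a) $\gamma_{\Pi_J}(\lambda_i)=0$ for all $i\in J$.*

*(b) Fix $t<\lambda_1$. Almost surely, $\underline\gamma(t)$ and $\overline\gamma(t)$ are each equal to $\gamma_\Pi(t)$ for some admissible $\Pi$.*

*Proof.* (a) Let $v'$ be the successor of $v\sim\Pi_J$. Then $\gamma_{\Pi_J}(\lambda_i)=\mathbb E(\log|v_i'|-\log|v_i|)$. The integrand is at most $\log(C/\rho(v))$, which is integrable by (3.1). The two logarithms have the same law. Truncating both to $[-M,0]$ and letting $M\to\infty$ shows that the mean is zero.

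(b) By (2.2) and Lemma 2.2(b), $\mathbb P(\rho(v^{[k]})\le\epsilon)\le C\epsilon$ for all $k$ and all $\epsilon<\rho(v^{[0]})$. The martingale differences used below are therefore bounded in $L^2$ and obey the strong law.

The function $W=(\log_+(1/\rho))^2$ satisfies
$$\mathbb E[W(v^{[k+1]})\mid v^{[k]}]\le(1-p)W(v^{[k]})+C.$$
Its time averages are thus almost surely bounded. Consequently, the empirical measures of the chain are tight on $\mathcal X$, and $\log\rho$ is uniformly integrable with respect to them. The strong law for a countable determining family of bounded continuous functions shows that every limit point $\Pi$ is invariant.

Along a subsequence with limit $\Pi$, the strong law also gives
$$\frac1k\log\frac{|\Phi_k(x)|}{\|\Phi_k(A)b\|}\longrightarrow\gamma_\Pi(x),\qquad x\in\{t,\lambda_1,\lambda_n\}.$$
The first coordinate of $b$ is nonzero, so $\gamma_\Pi(\lambda_1)\le0$. By (a) and Lemma 2.2(c), $\gamma_{\Pi_J}(\lambda_1)\ge0$, with strict inequality if $1\notin J$. Hence every $J$ contains $1$, and likewise $n$. ∎

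**Corollary 3.2 (Rates for matrix functions).** *Suppose that $\gamma_\Pi(0)\ge\gamma_0$ for every admissible $\Pi$. Then, almost surely,*
$$\limsup_{k\to\infty}\tfrac1k\log\|f(A)b-f_k\|\le-\gamma_0$$
*in each of the following cases:*

*(i) $f(z)=\sum_jw_j/(t_j-z)$ is a finite sum with all $t_j\le0$;*

*(ii) $m=1$, the contour $\Gamma$ lies on a line $\operatorname{Re}t=t_0\le0$, and $\int_\Gamma|g(t)|(1+|t|)^{-1}|dt|<\infty$.*

*Proof.* Lemma 2.2(c) gives $\gamma_\Pi(t)\ge\gamma_\Pi(0)$ for $t\le0$. Apply Proposition 3.1 and (2.1). In case (ii) the zeros of $\Phi_k$ are real, so $|\Phi_k(t)|\ge|\Phi_k(t_0)|$ on $\Gamma$. ∎

Case (i) covers any fixed quadrature rule for a Stieltjes function. Case (ii) covers $z^{-1/2}$ and $\log(1+z)/z$ with their branch cuts turned vertically. Some such convention is needed because sketched Ritz values can be negative.

## 4. Convergence analysis for every restart length

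In this section we show that, with probability bounded below, the restart vector is exponentially close to the span of $m+1$ eigenvectors. From such a vector, one sketch places a Ritz value within $O(\tau)$ of $\lambda_1$ with probability of order $\sqrt\tau$. The subsequent Euclidean cycles reproduce that Ritz value many times.

Assume $p\le1/2$. By (3.1), we can fix $\rho_0>0$ such that $\Pi(\rho\ge2\rho_0)\ge1/2$ for every invariant $\Pi$ and every $p$. The set $\mathcal X_0=\{\rho\ge\rho_0\}$ is compact and is mapped into itself by $T$. We measure polynomials by the Euclidean norm of their coefficients in powers of $z-\lambda_1$. We also write
$$T^2v=M_v(A)v,\qquad M_v=\frac{\pi_v\,\pi_{Tv}}{\rho(v)\rho(Tv)},$$
and call $v$ a *two-cycle* if $T^2v=v$.

### 4.1. Leaving the degenerate two-cycles

Estimates like part (a) below also underlie the convergence of the even and odd polynomials in the deterministic theory; see [8].

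**Lemma 4.1 (Ritz polynomials and two-cycles).**

*(a) There is $C_1$ such that $\|\pi_{T^{2k}v}-\pi_v\|\le C_1\bigl(\rho(T^{2k}v)-\rho(v)\bigr)$ for all $v\in\mathcal X_0$ and $k\ge0$.*

*(b) There is a nonzero polynomial $Y$ on the space of monic polynomials of degree $m$, with zero set $V$, that has the following property. If $v$ is a two-cycle and $\pi_v\notin V$, then its support $I$ has exactly $m+1$ elements, and $|M_v(\lambda_i)|\ne1$ for $i\notin I$.*

*Proof.* (a) Let $w=T^2v$ and $q=\pi_v-\pi_w\in\mathcal P_{m-1}$. The vector $q(A)\pi_v(A)v=\rho(v)q(A)Tv$ is orthogonal to both $v$ and $w$. Hence
$$\|q(A)w\|^2=\langle q(A)\pi_v(A)w,w\rangle=\langle q(A)\pi_v(A)(w-v),w-v\rangle.$$
On $\mathcal X_0$ this gives $\|q\|\le C\|w-v\|^2\le C_1(\rho(Tv)-\rho(v))$, by (2.2). Sum along the orbit.

(b) At a two-cycle, $M_v(\lambda_i)=1$ on the support, which has at least $m+1$ elements. It therefore suffices to exclude $|M_v|=1$ at $m+2$ eigenvalues.

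Fix $m+2$ eigenvalues and signs $\epsilon_i$. Since $m+2\le2m+1$, the polynomials $q\in\mathcal P_{2m}$ for which $\epsilon_iq(\lambda_i)$ is independent of $i$ form a space of dimension $m$. Its monic elements of degree $2m$ form a set of dimension at most $m-1$, and each has finitely many monic factors. The possible factors $\pi_v$ thus form a semialgebraic set of dimension at most $m-1$. A finite union of such sets lies in the zero set of a nonzero polynomial [21, Section 2.8]. ∎

**Lemma 4.2 (Small sketching errors).** *There are $\beta_0,d_0,c_1>0$, with $\Delta:=d_0/(4C_1)\le\rho_0$, such that the following holds. If $v\in\mathcal X_0$ and $\|T^2v-v\|\le\beta_0$, then with probability at least $c_1$ its sketched successor $u$ satisfies*
$$\operatorname{dist}(\pi_u,V)\ge d_0,\qquad \rho(u)\ge\rho(v)-\Delta.$$

*Proof.* Put $x=Tv$ and write $u=u(\xi)$ as in (2.4). Let $D$ be the derivative of $\xi\mapsto\pi_{u(\xi)}$ at zero. Differentiating the orthogonality relations gives
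$$\langle(D\xi)(A)x,q(A)x\rangle=2\rho(x)\langle q(A)T^2v,Q\xi\rangle,\qquad q\in\mathcal P_{m-1}.$$
If $T^2v=v$, then $D\xi=0$ forces $Q\xi\perp\mathcal K_m(v)$, so $\xi=0$. By compactness, $\|D^{-1}\|\le C$ when $\beta_0$ is small enough.

For small $\varepsilon>0$, consider the nonzero polynomial
$$Z(\zeta)=Y(\pi_x+\varepsilon D\zeta)\,Y(\pi_x-\varepsilon D\zeta).$$
Let $\zeta_0$ maximize $|Z|$ on the unit ball. The degree of $Z$ is bounded, so equivalence of norms gives a fixed $c_0>0$ such that $Z\ne0$ on the ball $B(\zeta_0,2c_0)$.

For $\zeta\in B(\zeta_0,c_0)$, both polynomials $\pi_{u(\pm\varepsilon\zeta)}$ have distance at least $2c\varepsilon-C\varepsilon^2$ from $V$. By Taylor's theorem, at least one sign gives $\rho(u(\pm\varepsilon\zeta))\ge\rho(x)-C\varepsilon^2$. Fix $\varepsilon$ sufficiently small and put $d_0=c\varepsilon$. The resulting values of $\xi$ form a bounded set of volume at least $c\varepsilon^m$. Lemma 2.2(a) bounds its probability from below. ∎

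### 4.2. Concentration on $m+1$ eigenvectors

**Lemma 4.3 (Concentrated restart vectors).** *There are $\beta,c_*,p_0>0$ with the following property. If $p\le p_0$ and $\Pi$ is admissible, then with $\Pi$-probability at least $c_*$ there is a set $I\ni1$ of $m+1$ indices such that*
$$|v_i|\ge\beta\quad(i\in I),\qquad |v_i|\le e^{-c_*/p}\quad(i\notin I).\tag{4.1}$$

*Proof.* Let $L=\lceil1/p\rceil$, and define
$$\mathcal Z=\{v\in\mathcal X_0:\operatorname{dist}(\pi_v,V)\ge d_0/2\},\qquad \mathcal G=\{u:T^{2k}u\in\mathcal Z\text{ for }0\le k\le L\}.$$

*Step 1: $\Pi^+(\mathcal G)\ge c$.* Invariance gives $\int(\rho\circ T-\rho)\,d\Pi\le Cp$. By (2.2), the vectors in $\mathcal X_0$ with $\|T^2v-v\|>\beta_0$ have probability at most $Cp$.

Suppose that $u\in\mathcal X_0\setminus\mathcal G$ and $\operatorname{dist}(\pi_u,V)\ge d_0$. Lemma 4.1(a) then gives $\rho(T^ku)\ge\rho(u)+2\Delta$ for all $k\ge2L$. These $k$ have total weight $(1-p)^{2L}\ge c$ in (3.1). Together with Lemma 4.2, this yields
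$$\Pi(\rho\ge x+\Delta)\ge c\,\Pi(\rho\ge x)-Cp-\Pi^+(\mathcal G),\qquad x\ge2\rho_0.$$
Start from $\Pi(\rho\ge2\rho_0)\ge1/2$. Since $\rho$ is bounded, the left-hand side vanishes after a fixed number of iterations. Thus $Cp+\Pi^+(\mathcal G)\ge c$, which proves the claim for small $p$.

*Step 2: concentration.* Assign to each two-cycle in $\mathcal Z$ a type. It consists of the support $I$ and the signs of $|M_v(\lambda_i)|-1$ for $i\notin I$. By Lemma 4.1(b), the type is locally constant. The compact set of these two-cycles therefore splits into finitely many compact pieces of constant type.

For some $\beta>0$, the pieces have neighborhoods at mutual distance greater than $\beta$ with two properties. First, $|v_i|\ge\beta$ for $i\in I$. Second, for each $i\notin I$, either $|M_v(\lambda_i)|\ge e^\beta$ throughout the neighborhood or $|M_v(\lambda_i)|\le e^{-\beta}$ throughout. By compactness, there is $\beta'\in(0,\beta]$ such that these neighborhoods contain every $v\in\mathcal Z$ with $\|T^2v-v\|\le\beta'$.

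Let $u\in\mathcal G$ and $w_k=T^{2k}u$. By (2.2), $\sum_k\|w_{k+1}-w_k\|^2\le C$. For small $p$, there are thus at least $cL$ consecutive indices $k\le L$ with $\|w_{k+1}-w_k\|\le\beta'$. The corresponding $w_k$ lie in a single neighborhood.

Along this run, each coordinate outside $I$ either always shrinks or always grows by a factor of at least $e^{\beta}$. Its modulus never exceeds one, so it is at most $e^{-cL}$ in the middle third of the run. By (3.1) and Step 1, with probability at least $c$ there is a set $I$ satisfying (4.1) and $\bigl|\log|M_v(\lambda_i)|\bigr|\ge\beta$ for all $i\notin I$.

*Step 3: $1\in I$.* It remains to show that $\Pi\bigl(\bigl|\log|M_v(\lambda_1)|\bigr|\ge\beta\bigr)\to0$ as $p\to0$, uniformly over admissible $\Pi$.

By (3.1), any sequence of admissible measures with $p\to0$ has a weak limit point $\Pi_0$ on $\mathcal X$. This measure is $T$-invariant, so by (2.2) it is carried by two-cycles. Uniform integrability allows us to pass to the limit in $\gamma_\Pi(\lambda_1)=0$. Using $T$-invariance, we obtain
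$$\int\log|M_v(\lambda_1)|\,d\Pi_0=0.$$
At a two-cycle, $M_v=1$ at the smallest eigenvalue in the support, and all zeros of $M_v$ lie to its right. Hence $M_v(\lambda_1)\ge1$, and equality must hold $\Pi_0$-almost surely. The claim follows by weak convergence. ∎

### 4.3. The accelerated rate

**Theorem 4.4 (Acceleration for every restart length).** *Let $s\ge m\ge1$. There are $c,C,\tau_0>0$, depending only on $m$, $s$, and the differences $\lambda_i-\lambda_1$, with the following property. If $\tau:=\lambda_1\le\tau_0$ and $0<p\le c/\log(1/\tau)$, then Algorithm 2.1 satisfies, almost surely,*
$$\frac{c\sqrt\tau}{\log(1/\tau)}\le\underline\gamma(0)\le\overline\gamma(0)\le C\sqrt\tau.$$
*The lower bound also applies to the matrix functions in Corollary 3.2.*

*Proof.* By Proposition 3.1, it suffices to bound $\gamma_\Pi(0)=\gamma_\Pi(0)-\gamma_\Pi(\lambda_1)$ for admissible $\Pi$. Lemma 2.2(c) gives
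$$\frac12\int\log\Bigl(1+\frac\tau{\theta_1-\lambda_1}\Bigr)d\Pi\le\gamma_\Pi(0)\le C\int\log\Bigl(1+\frac\tau{\theta_1-\lambda_1}\Bigr)d\Pi.\tag{4.2}$$
The upper bound of the theorem follows from $\theta_1-\lambda_1\ge c\rho^2$ and (3.1).

For the lower bound, put $h=\sqrt\tau$. Let $v$ and $I$ be as in Lemma 4.3, and fix $j\in I\setminus\{1\}$. For $i\in I$, let $\chi_i=\prod_{l\in I\setminus\{i\}}(\lambda_i-\lambda_l)$. Lemma 2.1(a), applied to $q(z)=\prod_{l\in I\setminus\{i\}}(z-\lambda_l)$, gives
$$\chi_i\,w_i\,(Tw)_i=\rho(w)+O(\|w_{I^c}\|),\qquad w\in\mathcal X,\ i\in I.\tag{4.3}$$
In particular, $|(Tv)_i|\ge c$ on $I$ when $p$ is small.

Every unit vector in $\mathcal K_{m+1}(v)$ has coordinates $O(e^{-c_*/p})$ outside $I$. Restriction to $\mathbb R^I$ is therefore almost an isometry on this space. Consider the unit vectors $u\in\mathcal K_{m+1}(v)$ that have the signs of $Tv$ on $I$ and satisfy
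$$h\le|u_j|\le2h,\qquad |u_i|\ge c\quad(i\in I\setminus\{j\}).$$
They have spherical measure at least $ch$, and they satisfy $\langle u,Tv\rangle\ge c$. By Lemmas 2.2(a) and 4.3, vectors of this kind have $\Pi^+$-probability at least $ch$.

Fix such a $u$, and put $u^{(k)}=T^ku$ and $\rho_k=\rho(u^{(k)})$. Lemma 2.1 gives $\rho_k\ge ch$. Each cycle thus multiplies any coordinate by at most $C/h\le h^{-2}$ in modulus. Set
$$k_*=\Bigl\lfloor\frac{c_*}{8p\log(1/h)}\Bigr\rfloor.$$
The hypothesis on $p$ ensures that $k_*\ge1$, and hence that $h\ge e^{-c_*/(8p)}$. For $k\le k_*+1$, the coordinates outside $I$ are at most $\epsilon:=Ce^{-c_*/(2p)}$.

Dividing two consecutive instances of (4.3) yields
$$\frac{u_i^{(k+2)}}{u_i^{(k)}}=\frac{\rho_{k+1}}{\rho_k}\bigl(1+O(\epsilon/h)\bigr),\qquad i\in I,\ k\le k_*.$$
Since $k_*\epsilon/h\to0$ as $p\to0$, ratios of coordinates in $I$ change by at most a factor of two over the even indices $k\le k_*$. For these $k$ we have $|u_1^{(k)}|\ge c$ and $|u_j^{(k)}|\le Ch$. Equation (4.3) with $i=j$ gives $\rho_k\le Ch$. With $i=1$, it then gives $|u_1^{(k+1)}|\le Ch$. Therefore
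$$|\pi_{u^{(k)}}(\lambda_1)|=\rho_k\,\bigl|u_1^{(k+1)}/u_1^{(k)}\bigr|\le C\tau.$$
All Ritz values except the first are at least $\lambda_2$, so $\theta_1-\lambda_1\le C\tau$. Finally, (3.1) gives
$$\Pi(\theta_1-\lambda_1\le C\tau)\ge ch\sum_{k\le k_*,\ k\text{ even}}p(1-p)^k\ge\frac{ch}{\log(1/h)}.$$
Substitution into (4.2) completes the proof. ∎

By (2.3), the gain over the unsketched method is at least of order $\sqrt\kappa/\log\kappa$ along such a family with fixed $b$. The sketching dimension may be $s=4m$, as in the experiments of [1], and $p$ may be arbitrarily small.

## 5. Convergence analysis for restart length one

For $m=1$ we can identify the limiting rate. The idea is that interior eigenvalues can only push $\rho$ upward, and that a substantial upward push would cause them to die out. All constants in this section are absolute.

### 5.1. Reduction to one scalar variable

After an affine change of variables, $\lambda_1=-1$ and $\lambda_n=1$. The shift $t=0$ becomes $z=-(\kappa+1)/(\kappa-1)$, and
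$$\gamma_{\rm Ch}:=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}=\operatorname{arccosh}|z|.$$
Write the first two Lanczos relations for $q_1=v$ as
$$Aq_1=\mu q_1+\sigma q_2,\qquad Aq_2=\sigma q_1+\alpha q_2+\beta q_3,$$
where $\beta=0$ is allowed. Then $\rho(v)=\sigma$ and $Tv=q_2$. Define $R$, $\varphi$, $y$, and $\eta$ by
$$\tfrac12(\mu-\alpha)=R\cos\varphi,\qquad \sigma=R\sin\varphi,\qquad y=\sigma^2,\qquad \eta=v^\top(I-A^2)v=1-\mu^2-y,$$
with $R>0$. The Ritz values on $\mathcal K_2(v)$ are $\theta_\pm=(\mu+\alpha)/2\pm R$ and lie in $[-1,1]$.

A cycle uses the node $\theta=\mu-\sigma\tan\delta$ and produces $v'=q_1\sin\delta+q_2\cos\delta$, with $\|(A-\theta I)v\|=\sigma/\cos\delta$. In a Euclidean cycle $\delta=0$. In a sketched cycle $\delta$ has density proportional to $\cos^{s-1}\delta$ on $(-\pi/2,\pi/2)$, independently of $v$. Using primes for quantities belonging to $v'$, direct calculation gives
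$$y'=\tilde\sigma^2+\beta^2\cos^2\delta,\qquad \tilde\sigma:=R\sin(\varphi+2\delta),\qquad |\mu+\mu'|\le2(1-R)+2|\sin\delta|.\tag{5.1}$$

We also have
$$\log\frac{1-\mu^2}{y}\ge\max\{\eta,\ \log(1/R)\}.\tag{5.2}$$
The first bound follows from $y+\eta\le1$. For the second, use $y=(\mu-\theta_-)(\theta_+-\mu)$. Both $(1+\mu)/(\mu-\theta_-)$ and $(1-\mu)/(\theta_+-\mu)$ are at least one, and the larger is at least $1/R$.

We treat two regimes, each with a sufficiently small parameter $h$:
$$\text{(I)}\quad p=1,\ h=s^{-1/4};\qquad\qquad\text{(II)}\quad s=1,\ h=p^{1/2}.$$
In regime (I), $\sqrt s\tan\delta$ has a Student density, which is bounded by $C(1+x^2)^{-3}$. By symmetry, $\mathbb E\log|1+x\tan\delta|=\frac12\mathbb E\log|1-x^2\tan^2\delta|$. It follows that
$$-C\min\{1,x^2/s\}\le\mathbb E\log|1+x\tan\delta|\le Cx^2/s.\tag{5.3}$$
In a sketched cycle of regime (II), $\tan\delta$ is a Cauchy variable. Hence, for real $x$,
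$$\mathbb E_\delta\log|x-\theta|=\tfrac12\log\bigl((x-\mu)^2+y\bigr),\qquad \mathbb E\log(1/\cos\delta)=\log2.\tag{5.4}$$

From now on, expectations refer to $v\sim\Pi=\Pi_J$, where $1,n\in J$.

In regime (II), identity (3.1) provides a coupling. Draw $v_-\sim\Pi$, let $u$ be its sketched successor, and put $v=T^ku$ with an independent geometric $k\ge0$. The variable $y_*=\sin^2(\varphi(v_-)+2\delta)$ has the arcsine law on $[0,1]$, and
$$y\ge y(u)\ge R(v_-)^2\,y_*.\tag{5.5}$$

**Lemma 5.1 (Stationary estimates).** *In both regimes,*
$$\mathbb E\eta+\mathbb E\log(1/R)+\mathbb E|\mu+\mu'|\le Ch^2,\qquad \mathbb E\log(1+h/y)\le C\sqrt h.$$

*Proof.* Let $\Theta=\mathbb E\log((1-\mu^2)/y)$, which is finite by (3.1). By (5.1) and (5.2), the first assertion follows from $\Theta\le Ch^2$. We derive this bound from $\gamma_\Pi(1)+\gamma_\Pi(-1)=0$.

In regime (II), that identity and (5.4) give $\Theta\le p\log4$. By (5.5), $\mathbb E\log(1+h/y)\le2\Theta+\mathbb E\log(1+h/y_*)\le C\sqrt h$.

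In regime (I), let $\epsilon\ge s^{-1/2}$, $F(x)=\sqrt{x^2+\epsilon^2}$, and $d=R\cos\varphi$. Stationarity and (5.1) give
$$\mathbb EF(\sigma)\ge\mathbb EF(\tilde\sigma)\ge\mathbb EF(\sigma+d\sin2\delta)-2/s.$$
By convexity, the conditional mean of $F(\sigma+d\sin2\delta)-F(\sigma)$ is nonnegative. It is at least $cd^2/(s\epsilon)$ when $\sigma\le\epsilon$, because $F''\ge c/\epsilon$ on $[-3\epsilon,3\epsilon]$. Since $R^2=d^2+\sigma^2$, we obtain
$$\mathbb E[R^2;\ \sigma\le\epsilon]\le C\epsilon,\qquad \epsilon\ge s^{-1/2}.\tag{5.6}$$

Now apply (5.3) with $x=\sigma/(1\mp\mu)\le2/\sigma$. For any fixed $R_0\in(0,1)$, (5.2) and (5.6) yield
$$\Theta\le C\,\mathbb E\min\Bigl\{1,\frac1{sy}\Bigr\}\le\frac{C\Theta}{\log(1/R_0)}+\frac{C}{R_0^2\sqrt s}.$$
A small absolute $R_0$ gives $\Theta\le Cs^{-1/2}=Ch^2$. Combined with (5.6), this shows that $\mathbb P(\sigma\le\epsilon)\le C\epsilon$ for $\epsilon\ge s^{-1/2}$.

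For smaller values of $\sigma$, use $\sigma'\ge R|\sin(\varphi+2\delta)|$ and the bound $C\sqrt s$ on the density of $\delta$. They give $\mathbb E\log_+(1/(s\sigma))\le\Theta+Cs^{-1/2}$. Hence $\mathbb E\log(1+h/y)\le C\sqrt h+Cs^{-1/2}\log s\le C\sqrt h$. ∎

Put $a=\max_{i\in J}(1-\lambda_i^2)$, and define on $[0,1]$
$$H_1(x)=\log\frac{|x-a+3\mathrm ih|}{x+h},\qquad H_2(x)=\log\frac{x+z^2-1}{x+h}.$$
A bar denotes the arcsine mean on $[0,1]$. The mean of $\log|x-w|$ is $-\log4$ plus the Green function of $[0,1]$ at $w$. This Green function is at most $C\operatorname{dist}(w,[0,1])^{1/2}$, and it equals $2\gamma_{\rm Ch}$ at $w=1-z^2$. Thus
$$\overline H_1=O(\sqrt h),\qquad \overline H_2=2\gamma_{\rm Ch}+O(\sqrt h).\tag{5.7}$$

**Lemma 5.2 (The rate in terms of $y$).** *In both regimes, for $z\le-1-h$,*
$$2\gamma_\Pi(z)=\mathbb EH_2(y)+O(\sqrt h),\qquad \mathbb EH_1(y)\ge-C\sqrt h.$$

*Proof.* By Lemma 5.1, $2\,\mathbb E\log\|(A-\theta I)v\|=\mathbb E\log(y+h)+O(\sqrt h)$. Also, $\mu$ and $\mu'$ have the same law. For a function of $\mu$ with Lipschitz constant $O(1/h)$, replacing $\mu$ by $-\mu$ therefore changes the mean by $O(h)$.

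By (5.3) or (5.4), $\mathbb E\log|z-\theta|=\mathbb E\log|z-\mu|+O(h)$. Symmetrizing and using $z^2-\mu^2=y+z^2-1+\eta$ gives
$$2\,\mathbb E\log|z-\theta|=\mathbb E\log(y+z^2-1)+O(h).$$
This proves the first assertion.

For the second, choose $\lambda=\lambda_i$ with $i\in J$ and $1-\lambda^2=a$. Jensen's inequality in regime (I), or (5.4) in regime (II), gives
$$2\,\mathbb E\log|\lambda-\theta|\le\mathbb E\log\bigl((\lambda-\mu)^2+h^2\bigr)+Ch.$$
We symmetrize, using $\lambda^2-\mu^2=y-a+\eta$ and
$$\bigl((\lambda-\mu)^2+h^2\bigr)\bigl((\lambda+\mu)^2+h^2\bigr)\le(\lambda^2-\mu^2)^2+9h^2.$$
The result is $2\,\mathbb E\log|\lambda-\theta|\le\mathbb E\log|y-a+3\mathrm ih|+Ch$. The assertion follows from $\gamma_\Pi(\lambda)=0$. ∎

### 5.2. The Chebyshev rate

We measure the gaps at the ends of the spectrum by the affinely invariant quantity
$$\omega=\min_{1<i<n}\frac{4(\lambda_i-\lambda_1)(\lambda_n-\lambda_i)}{(\lambda_n-\lambda_1)^2},$$
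with $\omega=1$ if $n=2$.

**Theorem 5.3 (Chebyshev rate at restart length one).** *Apply Algorithm 2.1 with $m=1$ to a real symmetric positive definite $A$. Let $\gamma$ denote either $\underline\gamma(0)$ or $\overline\gamma(0)$.*

*(I) There are absolute constants $C,s_0$ such that, for $p=1$ and $s\ge s_0$, almost surely*
$$|\gamma-\gamma_{\rm Ch}|\le\frac{C\log s}{\omega\,s^{1/8}}.$$

*(II) There is a function $\epsilon(p)$, independent of $A$, $b$, and $N$ and tending to zero as $p\to0$, such that for $s=1$ and all sufficiently small $p>0$, almost surely*
$$|\gamma-\gamma_{\rm Ch}|\le\epsilon(p).$$

*The lower bounds on $\gamma$ also apply to the matrix functions in Corollary 3.2.*

*Proof.* By Proposition 3.1, it suffices to estimate $\gamma_\Pi(z)$ for $\Pi=\Pi_J$ with $1,n\in J$. We may assume $z\le-1-h$. Indeed, otherwise $0\le\gamma_\Pi(z)\le\gamma_\Pi(-1-h)$ and $0\le\gamma_{\rm Ch}\le\sqrt{2h}$. By Lemma 5.2 and (5.7), it remains to bound $|\mathbb EH_2(y)-\overline H_2|$.

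*Regime (I).* For smooth $H$ on $[0,1]$, define
$$\mathcal IH(x)=\frac1{\sqrt{x(1-x)}}\int_0^x\frac{H(t)-\overline H}{\sqrt{t(1-t)}}\,dt.$$
If $F'=\mathcal IH$, then $x(1-x)F''+(\frac12-x)F'=H-\overline H$. The integral over $[0,x]$ equals minus the integral over $[x,1]$. Rescaling the shorter of these intervals to $[0,1]$ shows that $\|\mathcal IH\|_{C^k}\le C\|H-\overline H\|_{C^k}$ for $k\le3$.

Let $\tilde y=\tilde\sigma^2$ and $e_s=\mathbb E(1-\cos4\delta)\ge c/s$. By (5.1),
$$\tilde y-y=(R^2/2-y)(1-\cos4\delta)+R\sigma\cos\varphi\,\sin4\delta.$$
Given $v$, this increment has mean $e_s(R^2/2-y)$ and second moment $2e_s\,y(R^2-y)+O(s^{-2})$. Its third and fourth moments are $O(s^{-2})$.

The remaining increment $y'-\tilde y$ is nonnegative. It defines a nonnegative measure $\nu(dx)=e_s^{-1}\mathbb P(\tilde y<x<y')\,dx$. Stationarity gives
$$0=\mathbb E[F(\tilde y)-F(y)]+e_s\int F'\,d\nu.$$
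Taylor expansion and Lemma 5.1 now yield
$$\mathbb EH(y)-\overline H=-\int\mathcal IH\,d\nu+O\bigl(h^2\|H-\overline H\|_{C^1}+h^4\|H-\overline H\|_{C^3}\bigr).\tag{5.8}$$
For $H_1$ and $H_2$ the remainder is $O(h)$. Moreover, $|H_2-\overline H_2|$ and $|\mathcal IH_2|$ are at most $C\log(1/h)$.

If $J=\{1,n\}$, then $\beta=0$ and $\nu=0$, so (5.8) finishes the proof. Otherwise $a\ge\omega$. If $a\le C_0\sqrt h$ for a large absolute $C_0$, the bound on $|H_2-\overline H_2|$ suffices. Assume therefore that $a>C_0\sqrt h$.

The definition of $H_1$ and (5.7) give
$$H_1(x)-\overline H_1\ge\mathbf 1_{\{x\le a/4\}}-C\sqrt h\qquad(x\le a/2),$$
$$H_1(x)-\overline H_1\le-\tfrac23a\,\mathbf 1_{\{x\ge3a/4\}}+C\sqrt h\qquad(x\ge a/2).$$
For $x\le a/2$, we integrate the first inequality over $[0,x]$, noting that $[0,x/2]\subset[0,a/4]$. For $x\ge a/2$, we integrate the second over $[x,1]$, noting that $[(1+x)/2,1]\subset[3a/4,1]$. For large $C_0$, both cases give
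$$\mathcal IH_1(x)\ge\tfrac{2\sqrt2}3a-C\sqrt h\ge a/2.$$
Equation (5.8) for $H_1$, together with Lemma 5.2 and (5.7), shows that $\nu([0,1])\le C\sqrt h/a$. Equation (5.8) for $H_2$ then gives
$$|\mathbb EH_2(y)-\overline H_2|\le C\sqrt h\,\log(1/h)/\omega,$$
which proves (I).

*Regime (II).* We use the coupling (5.5). Since $H_2$ is 1-Lipschitz as a function of $\log x$, it suffices to prove that $\mathbb E|\log(y/y_*)|\to0$ uniformly as $p\to0$.

Stationarity of $y$ and (5.1) give $(1-p)\mathbb E\beta^2\le p$. With Lemma 5.1, this yields $\mathbb E|y(u)-y_*|\le Cp$.

We next bound the growth of $y$ during Euclidean cycles. For any $w$ supported in $J$, its Lanczos data satisfy
$$T^2w=\frac{\sigma q_1+\beta q_3}{\sqrt{\sigma^2+\beta^2}},\qquad q_1^\top(I-A^2)q_3=-\sigma\beta,\qquad q_3^\top(I-A^2)q_3\le a.$$
Therefore
$$\eta(T^2w)-\eta(w)\le\frac{\beta^2}{\sigma^2+\beta^2}\,(a-2\sigma^2),\qquad y(Tw)-y(w)=\beta^2.$$
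If $y(u)\ge a/2+\varepsilon$, summation along the orbit gives
$$y-y(u)\le\frac{\eta(u)+\eta(Tu)}{2\varepsilon}.$$
Here $\eta(Tu)\le4\eta(u)/y(u)$. Since $u$ lies in the span of the orthonormal vectors $v_-$ and $Tv_-$, we also have $\eta(u)\le\eta(v_-)+\eta(Tv_-)$. The mean of the last sum is $O(p)$, by Lemma 5.1 and $(1-p)\Pi T\le\Pi$. Hence
$$\mathbb E\bigl[y-y(u);\ y(u)\ge a/2+\varepsilon\bigr]\le Cp/\varepsilon^2.\tag{5.9}$$

Now take any sequence of matrices and invariant measures with $p\to0$. Along a subsequence, $a$ converges and $(y_*,y)$ converges in law. We keep the same symbols for the limits. By (5.5) and (5.9), the limits satisfy $y\ge y_*$, with equality on $\{y_*>a/2\}$. Moreover, (5.5) and Lemma 5.1 show that $\log y$ is uniformly integrable along the sequence.

If $a=0$, then $y=y_*$ almost surely. If $a>0$, put $H_0(x)=\log|1-a/x|$. Lemma 5.2 and upper semicontinuity of the logarithm give
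$$\mathbb EH_0(y)\ge0=\mathbb EH_0(y_*).$$
The function $H_0$ is positive and strictly decreasing on $(0,a/2)$, and nonpositive on $[a/2,1]$. Thus $H_0(y)<H_0(y_*)$ whenever $y>y_*$ and $y_*<a/2$. Again $y=y_*$ almost surely.

Uniform integrability now gives $\mathbb E|\log(y/y_*)|\to0$ along the subsequence. Since the sequence was arbitrary, (II) follows. ∎

**Remark 5.4 (Size of the sketch).** For $n=2$ the invariant distribution of $\varphi$ is uniform, and $\theta=\cos(\varphi+\delta)/\cos\delta$. Averaging over $\varphi$ gives the exact rate
$$\gamma=(1-p)\,\gamma_{\rm Ch}+p\,\mathbb E\operatorname{arccosh}\max\{1,|z|\cos\delta\},$$
where $\delta$ is the angle of a sketched cycle. For $p=1$ and large $\kappa$, this is at most $C\sqrt s/\kappa$. If every cycle is sketched, a rate of order $\kappa^{-1/2}$ therefore requires $s\ge c\kappa$. Occasional sketching avoids this requirement.

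## 6. Conclusions

For real symmetric positive definite problems, redrawn Gaussian sketches can remove the asymptotic loss in convergence order caused by restarting. At restart length one, the rate approaches the Chebyshev rate in the two limits of Theorem 5.3. At every restart length, occasional sketches improve the rate from $O(1/\kappa)$ to order $1/\sqrt\kappa$, up to a logarithm, along shifts of a fixed spectrum. Restoring Euclidean orthogonality in every cycle forgoes this gain.

The theorems do not bound the number of cycles needed to reach the asymptotic rate. They do not cover non-Hermitian matrices, complex data, or sparse or reused sketches, so they suggest a mechanism for the experiments in [11] without applying to them directly. It remains open whether the constants in Theorem 4.4 can be made independent of the spectrum, and whether the Chebyshev rate is attained for $m\ge2$.

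## References

1. S. Güttel, J. Liu, and L. Nyman, *Sketch-and-restart: Randomized sketching in quadrature-based restarting for matrix functions*, arXiv:2607.10354, 2026.
2. M. Eiermann and O. G. Ernst, *A restarted Krylov subspace method for the evaluation of matrix functions*, SIAM J. Numer. Anal., 44 (2006).
3. A. Frommer, S. Güttel, and M. Schweitzer, *Efficient and stable Arnoldi restarts for matrix functions based on quadrature*, SIAM J. Matrix Anal. Appl., 35 (2014).
4. A. Frommer, S. Güttel, and M. Schweitzer, *Convergence of restarted Krylov subspace methods for Stieltjes functions of matrices*, SIAM J. Matrix Anal. Appl., 35 (2014).
5. H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math., 11 (1959).
6. G. E. Forsythe, *On the asymptotic directions of the s-dimensional optimum gradient method*, Numer. Math., 11 (1968).
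7. M. Afanasjew, M. Eiermann, O. G. Ernst, and S. Güttel, *A generalization of the steepest descent method for matrix functions*, Electron. Trans. Numer. Anal., 28 (2008).
8. M. J. Colbrook, G. Stepaniants, and A. Townsend, *A complete resolution of Forsythe's conjecture: Consequences for restarted Krylov methods and discrete dynamics*, arXiv:2609.04659, 2026.
9. O. Balabanov and L. Grigori, *Randomized Gram–Schmidt process with application to GMRES*, SIAM J. Sci. Comput., 44 (2022).
10. S. Güttel and M. Schweitzer, *Randomized sketching for Krylov approximations of large-scale matrix functions*, SIAM J. Matrix Anal. Appl., 44 (2023).
11. N. L. Guidotti, P.-G. Martinsson, J. A. Acebrón, and J. Monteiro, *Accelerating a restarted Krylov method for matrix functions with randomization*, arXiv:2503.22631, 2025.
12. L. Pronzato and A. Zhigljavsky, *Gradient algorithms for quadratic optimization with fast convergence rates*, Comput. Optim. Appl., 50 (2011).
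13. Z. Kalousek, *Steepest descent method with random step lengths*, Found. Comput. Math., 17 (2017).
14. J. M. Altschuler and P. A. Parrilo, *Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule*, arXiv:2412.05790, 2024.
15. A. Zhigljavsky, L. Pronzato, and E. Bukina, *An asymptotically optimal gradient algorithm for quadratic optimization with low computational cost*, Optim. Lett., 7 (2013).
16. M. Raydan and B. F. Svaiter, *Relaxed steepest descent and Cauchy–Barzilai–Borwein method*, Comput. Optim. Appl., 21 (2002).
17. M. Embree, R. B. Morgan, and H. V. Nguyen, *Weighted inner products for GMRES and GMRES-DR*, SIAM J. Sci. Comput., 39 (2017).
18. L. Grigori, D. Kressner, N. Shao, and I. Simunec, *Restoring similarity in randomized Krylov methods with applications to eigenvalue problems and matrix functions*, arXiv:2601.10248, 2026.
19. *Ritz-value perturbations under Gaussian sketching*, arXiv:2612.15589, 2026.
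20. S. J. Schreiber, M. Benaïm, and K. A. S. Atchadé, *Persistence in fluctuating environments*, J. Math. Biol., 62 (2011).
21. J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
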